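\documentclass[reqno,12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Phase retrieval from masked power spectra without expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A diffraction experiment records the power spectrum of a signal and loses the phase.
Bandeira, Chen and Mixon used expander graphs to show that a random ensemble of $\mathcal{O}(\log M)$ masks repairs this loss for every signal in $\mathbb{C}^M$.
In this paper, we give a short, self-contained proof of their theorem, with the same masks and the same constants.
The argument counts the roots of a polynomial and compares two leading coefficients.
It shows that the random modulations in the masks only need to generate $\mathbb{Z}_M$, it bounds the failure probability by $M^{-70}$, and it recovers the signal from one linear system.
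\end{abstract}

\maketitle

\section{Introduction}

Optical detectors respond to intensity, and so an imaging experiment typically reveals only the moduli of a signal's Fourier coefficients.
Supplying the missing information is the problem of \textit{phase retrieval}.
Since a single power spectrum leaves the signal far from determined, Cand\`{e}s, Eldar, Strohmer and Voroninski~\cite{CESV} proposed recording several, each taken through a different mask.

To fix notation, take $M\geq2$ and $\zeta:=e^{2\pi i/M}$, and put $f_m:=\{\frac1M\zeta^{m\ell}\}_{\ell=0}^{M-1}$.
A \textit{mask} is a diagonal $M\times M$ matrix $D$, and the intensity measurements it produces from $x\in\mathbb{C}^M$ are
\begin{equation*}
|\langle x,Df_m\rangle|^2,\qquad m\in\mathbb{Z}_M.
\end{equation*}
The measurements from an ensemble of masks are \textit{injective} if they determine every $x$ up to a unimodular factor.
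Inner products are linear in the first argument, and logarithms are natural.

Bandeira, Chen and Mixon~\cite[Theorem~10]{BCM} constructed a random ensemble which, with high probability, has at most $2\cdot10^5\log M$ masks and gives injective measurements.
Their proof follows the polarization method of~\cite{ABFM}, in which relative phases are passed along the edges of a graph.
The difficulty is that a vanishing measurement deletes a vertex.
To guarantee that a large component survives, they invoke a connectivity lemma for expanders, express the spectral gap of their graph through the Fourier bias of a random set $A\subseteq\mathbb{Z}_M$, and control this bias with a complex Chernoff bound.

For related measurements, Bodmann and Hammen~\cite[Corollary~2.6]{BH} and Beinert~\cite[Theorem~2.5]{Beinert} found another way around the zeros.
They view the signal as a polynomial, interpolate the intensities from $2M-1$ samples to the whole unit circle, select a rotation orbit that avoids the zeros, and propagate phases along it.
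This is the closest earlier work that we know of.
It covers the masks of~\cite{BCM} when the sample points lie on the unit circle and $A$ contains a unit modulo $M$, an event which is likely by lower bounds on Euler's totient.
In general, however, the samples in~\cite{BCM} lie on twelve different circles with only $M$ points on each, too few for this interpolation.

In this paper, we prove the theorem of~\cite{BCM} in full without interpolating intensities or propagating phases.
The point is that two polynomials $p$ and $q$ with the same measurements satisfy
\begin{equation*}
p(z)q(\zeta^az)=q(z)p(\zeta^az)
\end{equation*}
at each sample point $z$ and for each $a\in A$.
This relation remains true where $p$ vanishes, so the zeros cost nothing.
It also involves no complex conjugates, so any $2M-1$ points of the plane force it to hold identically.
Such cross-multiplication is not new.
Philipp~\cite{Philipp} uses it, after interpolating on the unit circle, to obtain $p'q=q'p$, and it underlies the cross-relation method for blind channel identification~\cite{XLTK}.
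The idea that interference with a shifted copy makes the quotient of two solutions periodic goes back to McDonald~\cite{McDonald}; see also Jaming and Rathmair~\cite[Proposition~2.10]{JR}.
Our contribution is to apply the relation directly to the samples, where it replaces all of the graph theory.

Section~2 shows that the measurements are injective as soon as $A$ generates $\mathbb{Z}_M$.
Section~3 checks that the random set of~\cite{BCM} is small and generates, which gives the main theorem.
Section~4 discusses the scope of the argument.

\section{How to polarize without a graph}

Take $\omega:=e^{2\pi i/3}$.
As in~\cite{BCM}, the masks are built from
\begin{equation*}
D_k:=\operatorname{diag}\{\alpha_k^\ell\}_{\ell=0}^{M-1},
\qquad
E:=\operatorname{diag}\{\zeta^\ell\}_{\ell=0}^{M-1},
\end{equation*}
where the $\alpha_k$'s are any nonzero complex numbers with distinct $M$th powers (this is the full spark condition of~\cite{BCM}).
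Given $A\subseteq\mathbb{Z}_M$, we will only need the masks
\begin{equation}
\label{eq.masks}
D_k
\quad\mbox{and}\quad
D_k+\omega^rE^aD_k,
\qquad
k\in\{0,1\},\ r\in\{0,1,2\},\ a\in A.
\end{equation}
We encode the signal $x$ as a polynomial, and the masks $D_0$ and $D_1$ as a set of sample points:
\begin{equation*}
p(z):=\frac1M\sum_{\ell=0}^{M-1}\overline{x(\ell)}\,z^\ell,
\qquad
S:=\big\{\alpha_k\zeta^m:k\in\{0,1\},\ m\in\mathbb{Z}_M\big\}.
\end{equation*}
Since $\alpha_0^M$ and $\alpha_1^M$ are distinct and nonzero, $S$ has $2M$ points.
We first use the polarization identity of~\cite{ABFM} to see what the measurements say about $p$:

\begin{lemma}
\label{lemma.ratios}
For each $z\in S$, the measurements from \eqref{eq.masks} determine $|p(z)|$.
If $p(z)\neq0$, they also determine $p(\zeta^az)/p(z)$ for every $a\in A$.
\end{lemma}

\begin{proof}
Write $z=\alpha_k\zeta^m$, and put
\begin{equation*}
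u:=p(z)=\langle D_kf_m,x\rangle,
\qquad
v:=p(\zeta^az)=\langle E^aD_kf_m,x\rangle.
\end{equation*}
The measurements include $|u|^2$ and, for $r=0,1,2$,
\begin{equation*}
|u+\omega^rv|^2=|u|^2+|v|^2+\omega^r\overline{u}v+\omega^{-r}u\overline{v}.
\end{equation*}
Multiplying by $\omega^{-r}$ and averaging over $r$ gives $\overline{u}v$.
If $u\neq0$, dividing by $|u|^2$ gives $v/u$.
\end{proof}

The next lemma is what takes the place of expansion:

\begin{lemma}
\label{lemma.cross}
Suppose $A$ generates the additive group $\mathbb{Z}_M$.
If polynomials $p\neq0$ and $q$ of degree less than $M$ satisfy
\begin{equation}
\label{eq.cross}
p(z)q(\zeta^az)=q(z)p(\zeta^az)
\qquad
\forall z\in S,\ a\in A,
\end{equation}
then $q$ is a scalar multiple of $p$.
\end{lemma}

\begin{proof}
Let $d:=\deg p$.
Subtracting a multiple of $p$ from $q$ preserves \eqref{eq.cross}, so we may assume that $q$ has no $z^d$ term, and we must show that $q=0$.
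If not, then $q$ has some degree $d'\neq d$.
For each $a\in A$, the two sides of \eqref{eq.cross} have degree at most $2M-2$ and agree at $2M$ points, and so they are the same polynomial.
Comparing leading coefficients gives $\zeta^{ad'}=\zeta^{ad}$.
Since $A$ generates $\mathbb{Z}_M$, it follows that $\zeta^{d'}=\zeta^d$, which is impossible for distinct $d,d'\in\{0,\ldots,M-1\}$.
\end{proof}

Together, these lemmas give both injectivity and a reconstruction algorithm:

\begin{theorem}
\label{theorem.deterministic}
If $A$ generates $\mathbb{Z}_M$, then the masks \eqref{eq.masks} give injective measurements.
\end{theorem}

\begin{proof}
If $|p(z)|=0$ for every $z\in S$, then $p$ has $2M$ roots, and so $x=0$.
Otherwise, consider the following linear equations in an unknown polynomial $q$ of degree less than $M$, where $z$ ranges over $S$ and $a$ over $A$:
\begin{equation}
\label{eq.system}
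q(z)=0\quad\mbox{if }p(z)=0,
\qquad\qquad
q(\zeta^az)=\frac{p(\zeta^az)}{p(z)}\,q(z)\quad\mbox{if }p(z)\neq0.
\end{equation}
By Lemma~\ref{lemma.ratios}, this system depends only on the measurements.
It is solved by $p$, and every solution satisfies \eqref{eq.cross}, both sides being zero when $p(z)=0$.
By Lemma~\ref{lemma.cross}, the solutions are precisely the multiples of $p$.
Any one nonzero value $|p(z)|$, $z\in S$, now determines $p$, and hence $x$, up to a unimodular factor.
\end{proof}

The system \eqref{eq.system} has $M$ unknowns and at most $2M|A|$ equations, so Gaussian elimination recovers $x$ from exact measurements in $\mathcal{O}(|A|M^3)$ arithmetic operations.

\section{Small sets that generate}

It remains to check that the random set of~\cite{BCM} generates $\mathbb{Z}_M$ and is not too large.
Crude estimates suffice for both:

\begin{lemma}
\label{lemma.random}
Let $B$ contain each member of $\mathbb{Z}_M$ independently with probability $\rho:=\frac{144\log M}{M}\leq1$.
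Then with probability at least $1-M^{-70}$, the set $B$ generates $\mathbb{Z}_M$ and $|B|\leq400\log M$.
\end{lemma}

\begin{proof}
The group $\mathbb{Z}_M$ has fewer than $M$ proper subgroups, and each one omits at least $M/2$ elements.
The probability that one of them contains $B$ is therefore at most
\begin{equation*}
M(1-\rho)^{M/2}\leq Me^{-\rho M/2}=M^{-71}.
\end{equation*}
Next, $\mathbb{E}[2^{|B|}]=(1+\rho)^M\leq M^{144}$, and so Markov's inequality gives
\begin{equation*}
\operatorname{Pr}\big(|B|>400\log M\big)\leq M^{144-400\log2}\leq M^{-71}.
\end{equation*}
The two bounds add up to $2M^{-71}\leq M^{-70}$.
\end{proof}

We arrive at the main theorem of~\cite{BCM}, now with an explicit probability:

\begin{theorem}[{cf.\ \cite[Theorem~10]{BCM}}]
\label{theorem.main}
Let $\alpha_0,\ldots,\alpha_{11}$ be nonzero complex numbers with distinct $M$th powers.
Draw $B$ as in Lemma~\ref{lemma.random}, and put $A:=(B\cup(-B))\setminus\{0\}$.
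With probability at least $1-M^{-70}$, the ensemble
\begin{equation*}
\{D_k:0\leq k\leq11\}\cup\big\{D_k+\omega^rE^aD_{k'}:0\leq k'\leq k\leq11,\ 0\leq r\leq2,\ a\in A\big\}
\end{equation*}
has at most $2\cdot10^5\log M$ masks and gives injective measurements.
\end{theorem}

\begin{proof}
In the event of Lemma~\ref{lemma.random}, the set $A$ generates $\mathbb{Z}_M$.
The ensemble contains the masks \eqref{eq.masks}, so injectivity follows from Theorem~\ref{theorem.deterministic}.
Also, $|A|\leq2|B|\leq800\log M$, so the number of masks is at most
\begin{equation*}
12+3\binom{13}{2}|A|\leq12+187200\log M\leq2\cdot10^5\log M.\qedhere
\end{equation*}
\end{proof}

\section{Discussion}

We have derived the theorem of Bandeira, Chen and Mixon from one polynomial identity.
Two conclusions follow from the proof:
\begin{itemize}
\item[(i)] Most of the ensemble plays no role in injectivity.
Two of the twelve $D_k$'s suffice, and none of the masks with $k\neq k'$ is needed.
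\item[(ii)] Taking $A=\{1\}$ in Theorem~\ref{theorem.deterministic} gives eight deterministic masks in every dimension.
For $|\alpha_0|=|\alpha_1|=1$, this is essentially Beinert's result~\cite[Remark~2.8]{Beinert}.
It is consistent with the logarithmic lower bound on $|A|$ in~\cite[Theorem~11]{BCM}, which assumes a spectral gap bounded away from zero.
\end{itemize}
Our argument uses the exponential form of the $D_k$'s, which is part of the theorem's statement, whereas the expander argument also adapts to other full spark masks.
Like the original theorem, ours concerns exact measurements.
It would be interesting to know how the conditioning of \eqref{eq.system} depends on $A$, and in particular whether small Fourier bias makes it robust to noise.

\end{document}
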